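# A Short Proof of the Non-Computability and Non-Approximability of Capacity-Achieving Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boche, Schaefer, and Poor showed that capacity-achieving input distributions cannot be computed when a discrete memoryless channel is given as a matrix of computable real numbers. For finite alphabets with at least three inputs and two outputs, no function that selects an optimal input distribution is Banach-Mazur computable. Neither is any function whose uniform $\ell_1$-distance from such a selection is below $1/2$. This paper proves both statements at once, by one entropy calculation and one diagonal step. The same step also gives the least worst-case $\ell_1$-error of an algorithm that outputs probability distributions. With at least two output letters, this error is $2-4/m$ for $m\ge3$ input letters and $1-2/e$ for two. By a known bound on optimal input probabilities, it is attained by always returning the uniform distribution.

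**Index Terms**—Capacity-achieving input distribution, Banach-Mazur computability, approximability, diagonalization.

## I. Introduction

The capacity of a discrete memoryless channel (DMC) is the maximum of the mutual information over the input distributions [1]. The algorithm of Blahut [2] and Arimoto [3] evaluates this maximum to any prescribed accuracy. For the design of codes one would also like to know where the maximum is attained.

Boche, Schaefer, and Poor [4] proved that this second task is algorithmically unsolvable for channels with computable real entries, at least three inputs, and at least two outputs. Their main theorem says that no selection of optimal input distributions is Banach-Mazur computable [4, Theorem 2]. They also show that one sequence of channels defeats all selections [4, Theorem 3], and that a uniform error below $1/2$ cannot be achieved [4, Theorem 4]. Their proof finds the optimizers of two families of $3\times2$ channels by a convexity argument. It then interleaves the families along a non-recursive, recursively enumerable set, and decides that set by running two machines in parallel. Larger alphabets need a reduction, and approximation needs a second argument.

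Lee, Boche, and Kutyniok [5] derive the result, with the same channels, from a general criterion for optimization problems. A related criterion, based on two families of inputs with a common limit and separated solutions, is used by Bastounis, Hansen, and Vlačić [6]. Huffmann and Boche [7] treat the corresponding question for rate distortion functions. Behind results of this kind lies the classical link between computability and continuity, which for Banach-Mazur computable functions goes back to Mazur [8].

In this paper, we give a direct proof that uses none of these results. An arbitrarily small perturbation of the completely noisy channel can force the optimal input onto any two letters we choose. We let the $n$-th Turing machine choose the two letters for the $n$-th channel. If the optimizers could be computed, some machine would always choose a pair that disagrees with the computed answer. The answer for that machine's own channel would then be wrong.

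The ingredients have clear precedents. Perturbing a channel with many optimizers into channels with a single one is the idea of [4]. Coding a halting time $s$ as a perturbation of size $2^{-s}$ is standard in computable analysis [9] and is also used in [4]. Contradicting the output of the $n$-th machine on input $n$ is the diagonal argument behind Kleene's recursively inseparable sets [10]. Our contribution is a choice of channels for which this diagonal argument proves all three theorems of [4] in one step, for all their alphabet sizes. It also gives the exact approximation threshold and the case of two inputs, neither of which we have found in the literature.

Sections II and III fix the definitions. Section IV contains the complete proof of the main result. Section V deduces non-approximability and determines the threshold, and Section VI concludes.

### Notation

The alphabets are $\mathcal X=\{1,\dots,m\}$ and $\mathcal Y=\{1,\dots,|\mathcal Y|\}$. We write $\mathcal P(\mathcal X)$ for the probability distributions on $\mathcal X$ and $\mathcal{CH}(\mathcal X;\mathcal Y)$ for the channels from $\mathcal X$ to $\mathcal Y$. Logarithms have base 2, $h_2$ is the binary entropy, and $\|\cdot\|$ is the $\ell_1$-norm. The uniform distribution on $\mathcal X$ is $u$. For distinct $a,b\in\mathcal X$, the uniform distribution on $\{a,b\}$ is $u_{ab}$.

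## II. Computability Framework

We use the same notions of computability as [4]; see [9] for background.

**Definition 1.** A *representation* of a real vector or matrix is a program that, on input $k\in\mathbb N$, prints rational approximations of all entries with error at most $2^{-k}$. A vector or matrix is *computable* if it has a representation. A sequence $(z_n)_{n\in\mathbb N}$ is *computable* if a single program prints such approximations of $z_n$ on input $(n,k)$.

The set of computable channels is denoted by $\mathcal{CH}_c(\mathcal X;\mathcal Y)$.

**Definition 2.** A function $F:\mathcal{CH}_c(\mathcal X;\mathcal Y)\to\mathbb R^m$ is *Banach-Mazur computable* if $(F(W_n))_{n\in\mathbb N}$ is computable whenever $(W_n)_{n\in\mathbb N}$ is a computable sequence of channels.

A Turing machine that turns representations into representations also turns computable sequences into computable sequences. Ruling out Banach-Mazur computability therefore rules out computation by a Turing machine.

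We fix an effective list $\mathfrak T_0,\mathfrak T_1,\dots$ of all Turing machines, so that $\mathfrak T_n$ can be simulated step by step given $n$. Steps are counted from 1.

## III. System Model and Blahut-Arimoto Algorithm

For an input $X$ with distribution $p$ and the corresponding output $Y$ of a channel $W$, the mutual information is $I(p,W)=H(Y)-H(Y|X)$. The capacity and the set of optimal input distributions are
$$
C(W)=\max_{p\in\mathcal P(\mathcal X)}I(p,W),\qquad
\mathcal P_{\rm opt}(W)=\{p\in\mathcal P(\mathcal X):I(p,W)=C(W)\}.
$$
As in [4], $\mathcal M_{\rm opt}(\mathcal X;\mathcal Y)$ is the set of functions $F$ with $F(W)\in\mathcal P_{\rm opt}(W)$ for every channel $W$. Computability of such a function refers to its restriction to $\mathcal{CH}_c(\mathcal X;\mathcal Y)$.

The Blahut-Arimoto algorithm produces distributions $p_0,p_1,\dots$ together with effective bounds on $C(W)-I(p_j,W)$. The questions below concern the distance from $p_j$, or from the output of any other algorithm, to the set $\mathcal P_{\rm opt}(W)$.

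## IV. Computability of an Optimal Input Distribution

> **Question 1:** Can a Turing machine convert every representation of a computable channel $W$ into a representation of some element of $\mathcal P_{\rm opt}(W)$?

The following theorem contains the negative answer, together with its approximate version.

**Theorem 1.** *Let $\mathcal X$ and $\mathcal Y$ be finite with $m=|\mathcal X|\ge3$ and $|\mathcal Y|\ge2$. There is a computable sequence $(W_n)_{n\in\mathbb N}$ of channels, each with rational entries, that has the following property. For every computable sequence $(q_n)_{n\in\mathbb N}$ in $\mathbb R^m$ and every $\alpha<\frac12$, there is an index $d$ such that*
$$
\|q_d-p\|>\alpha\qquad\text{for all }p\in\mathcal P_{\rm opt}(W_d).
$$

The proof is in Section IV-B. The main theorem of [4] and its universal form [4, Theorems 2 and 3] follow at once.

**Corollary 1.** *Let $|\mathcal X|\ge3$ and $|\mathcal Y|\ge2$. For every $F\in\mathcal M_{\rm opt}(\mathcal X;\mathcal Y)$, the sequence $(F(W_n))_{n\in\mathbb N}$ is not computable. In particular, no such $F$ is Banach-Mazur computable.*

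*Proof.* Otherwise Theorem 1, with $q_n=F(W_n)$ and $\alpha=0$, would give $F(W_d)\notin\mathcal P_{\rm opt}(W_d)$. ∎

### A. Preliminary Considerations

Let $V_0$ be the channel that outputs 1 or 2 with probability $\frac12$ each, whatever the input. For distinct $a,b\in\mathcal X$ and $0<t\le\frac12$, define $V_{a,b,t}$ by
$$
V_{a,b,t}(1|x)=\begin{cases}\frac12+t,&x=a,\\ \frac12-t,&x=b,\\ \frac12,&\text{otherwise,}\end{cases}
\qquad V_{a,b,t}(2|x)=1-V_{a,b,t}(1|x).
$$
Put $c=1-h_2(\frac12+t)>0$. Then $H(Y|X)=1-c\,(p(a)+p(b))$, and $Y$ is binary, so
$$
I(p,V_{a,b,t})=c\,\big(p(a)+p(b)\big)-\big(1-H(Y)\big)\le c.
$$
Equality holds exactly when $p(a)+p(b)=1$ and $H(Y)=1$. Since $\Pr[Y=1]=\frac12+t\,(p(a)-p(b))$, the second condition means $p(a)=p(b)$. Hence
$$
\mathcal P_{\rm opt}(V_{a,b,t})=\{u_{ab}\}.\tag{1}
$$

### B. Non-Computability of an Optimal Input Distribution

*Proof of Theorem 1.* Define
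$$
W_n=\begin{cases}V_{a,b,2^{-s}},&\text{if $\mathfrak T_n$ on input $n$ halts at step $s$ and outputs a pair $(a,b)$ of distinct letters,}\\ V_0,&\text{otherwise.}\end{cases}\tag{2}
$$
All entries are rational. To approximate $W_n$ within $2^{-k}$, run $\mathfrak T_n$ on input $n$ for $k$ steps. If it has halted, $W_n$ is known exactly. If not, every entry of $W_n$ is within $2^{-k}$ of the corresponding entry of $V_0$. So $(W_n)_{n\in\mathbb N}$ is computable.

Let $(q_n)_{n\in\mathbb N}$ and $\alpha<\frac12$ be given. Increasing $\alpha$ slightly, we may assume that it is rational. Since $\|u_{12}-u_{13}\|=1>2\alpha$, the triangle inequality shows that for every $n$ there are distinct letters $a,b$ with
$$
\|q_n-u_{ab}\|>\alpha.\tag{3}
$$
A Turing machine can find such a pair from $n$. It computes these finitely many distances within $2^{-k}$ for $k=1,2,\dots$, and halts with output $(a,b)$ as soon as the approximation for $(a,b)$ exceeds $\alpha+2^{-k}$.

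This machine is $\mathfrak T_d$ for some $d$. On input $d$ it halts with a pair $(a,b)$ satisfying $\|q_d-u_{ab}\|>\alpha$. By (2) and (1), $u_{ab}$ is the only optimal input distribution of $W_d$. ∎

### C. Discussion

**Remark 1.** Let $|\mathcal X|\ge3$, $|\mathcal Y|\ge2$, and $\alpha<\frac12$. No machine can turn every representation of every computable $W$ into a representation of a vector within $\alpha$ of $\mathcal P_{\rm opt}(W)$. Applied to the representations of $W_n$ given in the proof, it would produce a computable sequence contradicting Theorem 1. This holds even if the answer may depend on the representation of $W$. It settles Question 1, and it recovers the conclusion of [4] that the Blahut-Arimoto algorithm has no computable stopping rule for the optimizer.

**Remark 2.** The diagonal step does not need channels of small capacity. The two $3\times2$ families in [4, Section IV-A] have capacity one, a common limit, and unique optimizers $u_{12}$ and $u_{13}$. They can be used in (2) if only these two pairs are admitted. The advantage of $V_{a,b,t}$ is that one calculation handles every pair of letters and every alphabet size.

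**Remark 3.** As in [4], a channel is supplied through approximations of its entries. Each $W_n$ is rational, but the machine is not handed the exact fractions. Theorem 1 makes no claim about channels supplied as exact fractions.

## V. Approximability of an Optimal Input Distribution

> **Question 2:** How closely can a Banach-Mazur computable function approximate a function in $\mathcal M_{\rm opt}(\mathcal X;\mathcal Y)$, uniformly over the computable channels?

The bound of [4, Theorem 4] needs no further argument.

**Corollary 2.** *Let $|\mathcal X|\ge3$, $|\mathcal Y|\ge2$, and $F\in\mathcal M_{\rm opt}(\mathcal X;\mathcal Y)$. If $F_1:\mathcal{CH}_c(\mathcal X;\mathcal Y)\to\mathbb R^m$ satisfies*
$$
\sup_{W\in\mathcal{CH}_c(\mathcal X;\mathcal Y)}\|F(W)-F_1(W)\|=\alpha<\tfrac12,
$$
*then $F_1$ is not Banach-Mazur computable.*

*Proof.* Otherwise Theorem 1 with $q_n=F_1(W_n)$ would give $\|F_1(W_d)-F(W_d)\|>\alpha$. ∎

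This completes the proof of the results of [4] stated in the introduction. The rest of this section is an addition: when $F_1$ takes probability distributions as values, Question 2 has an exact answer. Put
$$
\rho_2=1-\frac2e,\qquad \rho_m=2-\frac4m\quad(m\ge3).
$$

**Theorem 2.** *Let $\mathcal X$ and $\mathcal Y$ be finite with $m=|\mathcal X|\ge2$ and $|\mathcal Y|\ge2$.*

*(a) There is a computable sequence $(W_n)_{n\in\mathbb N}$ of channels with rational entries for which the conclusion of Theorem 1 holds for every computable sequence $(q_n)_{n\in\mathbb N}$ in $\mathcal P(\mathcal X)$ and every $\alpha<\rho_m$. Consequently,*
$$
\sup_{W\in\mathcal{CH}_c(\mathcal X;\mathcal Y)}\|F(W)-F_1(W)\|\ge\rho_m
$$
*for all $F\in\mathcal M_{\rm opt}(\mathcal X;\mathcal Y)$ and all Banach-Mazur computable $F_1:\mathcal{CH}_c(\mathcal X;\mathcal Y)\to\mathcal P(\mathcal X)$.*

*(b) There is an $F\in\mathcal M_{\rm opt}(\mathcal X;\mathcal Y)$ with $\|F(W)-u\|\le\rho_m$ for every channel $W$. So the constant function $F_1=u$ attains the bound in (a).*

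Part (b), and nothing else in this paper, uses the following theorem of Liang [11]; see also [12], [13]. *If a DMC with finite alphabets has positive capacity, then each of its optimal input distributions satisfies $p(x)<1-1/e$ for all $x\in\mathcal X$.*

*Proof of Theorem 2.* For distributions $p$ and $q$ we have
$$
\|p-q\|=2\max_{\mathcal S\subseteq\mathcal X}\big(p(\mathcal S)-q(\mathcal S)\big).\tag{4}
$$

(a) Let $m\ge3$, and assume as before that $\alpha$ is rational. The two least likely letters $a,b$ of $q_n$ have total probability at most $2/m$. By (4), $\|q_n-u_{ab}\|\ge2(1-2/m)>\alpha$. So (3) holds, and the rest of the proof of Theorem 1 applies unchanged. The case $m=2$ is proved in the Appendix. The bound on the supremum follows by taking $q_n=F_1(W_n)$.

(b) If $C(W)=0$, every distribution is optimal, and we set $F(W)=u$. Otherwise let $F(W)=p$ be any optimizer. Then
$$
p(\mathcal S)-u(\mathcal S)\le\begin{cases}1-\frac1e-\frac1m,&|\mathcal S|=1,\\[2pt] 1-\frac2m,&|\mathcal S|\ge2.\end{cases}
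$$
For $m\ge3$ we have $1/m<1/e$, so the larger of these bounds is the second. For $m=2$ it is the first. In both cases the larger bound equals $\rho_m/2$, and (4) gives the claim. ∎

**Remark 4.** Taking $F_1=F$ in part (a) extends Corollary 1 to two inputs. No further extension is possible, since the capacity is always zero when either alphabet has a single letter.

**Remark 5.** The January 2023 arXiv version of [5, Theorem 4] states non-approximability for all tolerances $\alpha<1$ and all $m\ge3$. Read in the $\ell_1$-norm, this follows from part (a) when $m\ge4$. For $m=3$, Theorem 2 shows that the correct threshold in that norm is $2/3$.

## VI. Conclusion

The non-computability and non-approximability theorems of [4] follow from the optimizers (1) and the diagonal sequence (2). The same argument shows that, for finite alphabets with at least two letters each, no algorithm that outputs a distribution from a representation of the channel has a smaller worst-case $\ell_1$-distance to the optimal inputs than the one that always outputs the uniform distribution.

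## Appendix: Binary Input Alphabets

We prove Theorem 2(a) for $m=2$. Let $Z_0$ be the channel that always outputs 2. For $a\in\{1,2\}$ and $0<t\le\frac12$, let $Z_{a,t}$ be the Z-channel that turns input $a$ into output 1 with probability $t$, and outputs 2 in all other cases. With $r=p(a)$,
$$
I(p,Z_{a,t})=h_2(rt)-r\,h_2(t).
$$
This function of $r$ is strictly concave and vanishes at $r=0$ and $r=1$. Its unique maximizer $r(t)$ therefore solves $t\log\frac{1-rt}{rt}=h_2(t)$, which gives
$$
r(t)=\frac1{t+(1-t)^{1-1/t}}\longrightarrow\frac1e\qquad(t\to0).
$$
This limit is well known; see, for example, [13].

Set $W_n=Z_{a,2^{-s}}$ if $\mathfrak T_n$ on input $n$ halts at step $s$ and outputs a letter $a$, and set $W_n=Z_0$ otherwise. The entries are rational, and the sequence is computable by the argument following (2).

Let $(q_n)_{n\in\mathbb N}$ be a computable sequence in $\mathcal P(\mathcal X)$, and let $\alpha<1-2/e$. Choose a rational $\delta>0$ with $1-2/e-4\delta>\alpha$. Choose $s_0$ such that $r(2^{-s})<1/e+\delta$ for all $s\ge s_0$.

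One of the two letters has $q_n$-probability at least $\frac12$. Hence there is a machine $\mathfrak T_d$ that, on input $n$, idles for $s_0$ steps and then finds and outputs a letter $a$ with $q_n(a)>\frac12-\delta$. Let $a$ be its output on input $d$. The unique optimizer $p$ of $W_d$ has $p(a)<1/e+\delta$, and so
$$
\|q_d-p\|=2\,|q_d(a)-p(a)|>1-\frac2e-4\delta>\alpha.\qquad∎
$$
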